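\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Exact Memory Constants for the On-line Viterbi Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\v{S}r\'amek, Brejov\'a and Vina\v{r} found the leading term of the expected
maximum memory of the on-line Viterbi algorithm for symmetric two-state hidden
Markov models (HMMs). We determine this term for HMMs with any number of
states. For every HMM with positive emissions and a primitive transition
matrix, we define an exponent $\gamma$ through pairs of disjoint optimal
paths. When $0<\gamma<\infty$, decoding $n$ symbols takes at most
$(1/\gamma+o(1))\ln n$ table columns in expectation. Under the least favourable
resolution of ties, this bound is attained by all models with fixed-precision
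scores, all two-state models with positive transitions, and a class of
reversible models that includes the symmetric $m$-state ones. For arbitrary real
scores it is attained in the limit of vanishing comparison tolerance. When all
changes of state have probability of order $e^{-L}$ and the input comes from the
model, we prove $\gamma=C+\pi^2\sigma^2/(8L^2)+O(L^{-3})$. Here $C$ is the least
Chernoff information between two emission distributions and $\sigma^2$ is an
explicit variance. The resulting memory estimate holds under every rule for
breaking ties.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) explains a sequence of symbols by an unobserved
path of states. Labelling a genome or a speech signal with such a model usually
means finding the most probable path by the Viterbi algorithm \cite{Forney}.
The algorithm stores a column of $m$ back pointers for each input symbol, where
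$m$ is the number of states. On long inputs, this table is the main cost in
memory.

Checkpointing \cite{Grice} shrinks the table by recomputing parts of it, but
has to read the input again. The on-line Viterbi algorithm of \v{S}r\'amek,
Brejov\'a and Vina\v{r} \cite{SBV}, like the Treeterbi algorithm
\cite{Keibler}, needs only one pass. It detects when all candidate paths have
merged, reports their common part, and frees the corresponding columns. Its
memory is therefore a random quantity.

The main result of \cite{SBV} concerns the symmetric two-state HMM on uniform
i.i.d.\ input of length $n$. The expected maximum number of columns is
\begin{equation}\label{eq:sbv}
\frac{\ln n}{\ln(1/\cos(\pi/K))}+o(\log n),
\end{equation}
where the integer $K$ depends on the model. For large $K$ the coefficient is
about $2K^2/\pi^2$. The authors conjectured logarithmic growth for
non-symmetric two-state models. They asked for an analysis of multi-state
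models, and observed that states with similar emissions increase the memory.

Related work gives conditions under which paths merge. Caliebe and R\"osler
\cite{CR}, Lember and Koloydenko \cite{LK2,LK}, and Lember and Sova
\cite{LS1,LS2} construct \emph{nodes} and \emph{barriers}, the latter being words
that force a merge in any context. The max-plus counterpart is the memory loss
property \cite{Mairesse,Merlet}. A barrier readily gives an $O(\log n)$ bound,
and the possible application to memory is noted in \cite{LS2}. It does not give
the constant. Chernoff-type bounds on unmerged paths are classical for
convolutional codes \cite{Hemmati}. Models with rare transitions have been
studied for the error of filtering and smoothing \cite{KZ,Shue}. We know of no
earlier extension of the leading term in (\ref{eq:sbv}) to non-symmetric or
multi-state HMMs.

In this paper, we identify the constant as $1/\gamma$, where $\gamma$ is the
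decay rate of the probability that a word carries two disjoint optimal paths.
Theorem~\ref{thm:general} proves the upper bound for any number of states. It
gives a matching lower bound when scores have fixed precision, or when they are
compared with an arbitrarily small tolerance. Theorem~\ref{thm:rev} needs
neither assumption for two-state models and for a class of reversible models.
These lower bounds refer to the least favourable resolution of ties.
Theorem~\ref{thm:rare} evaluates the constant for $m$-state models with rare
transitions, under every tie rule:
\[
\gamma=C+\frac{\pi^2\sigma^2}{8L^2}+O(L^{-3}).
\]
The coefficient $2K^2/\pi^2$ is a special case with $C=0$. On data generated by
the model, $C$ is the Chernoff information of the two most similar states. The
coefficient then tends to $1/C$ instead of growing quadratically.

\section{On-line Viterbi algorithm}

We fix an HMM with $m\ge2$ states over a finite alphabet. Throughout, the
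emission probabilities $f_j(a)$ are positive, and the transition matrix $A$ is
primitive: $A^r$ is positive for some $r$. The \emph{scores} are
$\tau_{ij}=\ln A_{ij}$ and $g_j(a)=\ln f_j(a)$. Section~\ref{sec:multi} remains
valid if the finite scores are replaced by any real numbers, such as their
rounded values.

A \emph{path} over a word $w=w_1\dots w_T$ is a state sequence
$S=S_1\dots S_T$ of finite weight
\[
\wt(S)=\sum_{t=1}^T g_{S_t}(w_t)+\sum_{t=2}^T\tau_{S_{t-1}S_t}.
\]
It is a \emph{geodesic} if no path with the same first and last state is
heavier. Subpaths of geodesics are geodesics. Two paths are \emph{disjoint} if
they differ at every position. A \emph{factor} of a word is a contiguous
subword.

The algorithm starts from an \emph{entry vector} $x\in[-\infty,\infty)^m$ with
at least one finite coordinate, initially the logarithm of the starting
distribution. It computes
\[
V_1(j)=x(j)+g_j(w_1),\qquad V_t(j)=\max_i\{V_{t-1}(i)+\tau_{ij}\}+g_j(w_t).
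\]
The entry vector for the rest of the input is
$(x\cdot w)(j)=\max_i\{V_T(i)+\tau_{ij}\}$. We identify vectors that differ by a
constant, and put $\|x\|=\max x-\min x$. The recurrence does not increase
$\|x-x'\|$.

The \emph{regret} of a pointer between finite cells $(t,j)$ and $(t-1,i)$ is
$V_t(j)-V_{t-1}(i)-\tau_{ij}-g_j(w_t)\ge0$. Along a path $S$, the regrets add up
to
\begin{equation}\label{eq:regret}
V_T(S_T)-x(S_1)-\wt(S).
\end{equation}
Replacing $x$ by $x'$ changes each regret by at most $\|x-x'\|$.

The algorithm stores one pointer of regret zero in each cell. It keeps only the
columns after the last \emph{coalescence point}, the last cell shared by all
paths traced back from the current column. Up to one column, its memory is thus
the length of the longest suffix on which two of these paths are disjoint.

For $\eta\ge0$, we call $w$ \emph{$\eta$-unresolved from $x$} if it carries two
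disjoint paths whose pointers all have regret at most $\eta$. For $\eta=0$ we
simply say \emph{unresolved}. Let $M_n^\eta$ be the length of the longest factor
of the input $X_1\dots X_n$ that is $\eta$-unresolved from the vector with which
the algorithm enters it. Then $M_n=M_n^0$ is the maximum memory, in columns,
under the least favourable resolution of ties. It bounds the memory under every
tie rule. The quantity $M_n^\eta\ge M_n$ has the same meaning when scores within
$\eta$ of the maximum count as ties.

\section{Memory requirements of the on-line Viterbi algorithm}

We first define $\gamma$ and relate it to the memory of multi-state models.
Next we use time reversal to remove the tolerance $\eta$. Finally, we compute
$\gamma$ for rare transitions by comparison with a random walk.

Write $P(v)=\Pr(X_1\dots X_{|v|}=v)$. We assume that every letter has positive
probability and that, for a constant $\kappa$ and all $s$ and $v$,
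\begin{equation}\label{eq:input}
\kappa^{-1}P(v)\le\Pr(X_{s+1}\dots X_{s+|v|}=v\mid X_1\dots X_s)\le\kappa P(v).
\end{equation}
This covers i.i.d.\ input and input generated by the HMM. For the latter, let
$P_i(v)$ be the probability of $v$ from state $i$, and let $v'$ be $v$ without
its first $r$ letters. Each $P_i(v)$ is within a constant factor of
$\max_kP_k(v')$, so all mixtures of the $P_i(v)$ are comparable.

\subsection{Multi-state HMMs}\label{sec:multi}

A word is \emph{open} if it carries two disjoint geodesics. This property does
not refer to an entry vector. Factors of open words are open, and unresolved
words are open by (\ref{eq:regret}). Words that are not open play the role of
the barriers of \cite{LK,LS1}. Let $q_T$ be the probability that $X_1\dots X_T$
is open, with $q_0=1$.

\begin{lemma}\label{lem:gamma}
The limit $\gamma=\lim_{T\to\infty}-T^{-1}\ln q_T\in[0,\infty]$ exists. It is
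zero if and only if all words are open, and infinite if and only if open words
have bounded length.
\end{lemma}

\begin{proof}
By (\ref{eq:input}), $q_{s+t}\le\kappa q_sq_t$, so Fekete's lemma gives the
limit. If $v$ is not open, then $q_{k|v|}\le(1-P(v)/\kappa)^k$ and $\gamma>0$.
If all words are open, $q_T=1$. Finally, for some $c>0$, every word of length
$T$ has probability at least $c^T$. Hence $\gamma<\infty$ if open words of all
lengths exist.\qed
\end{proof}

The next lemma is the standard argument for longest runs \cite{ER,Gordon}.
Suppose that some factors of the input are \emph{marked}. Assume that being
marked depends only on the input up to the end of the factor, and that prefixes
of marked factors are marked.

\begin{lemma}\label{lem:runs}
Let $J_n$ be the length of the longest marked factor of $X_1\dots X_n$, and let
$0<\theta<\infty$.
\begin{itemize}
\item[(a)] If the factor of length $T$ at any given position is marked with
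probability $O(e^{-\theta T})$, then $E[J_n]\le\theta^{-1}\ln n+O(1)$.
\item[(b)] Suppose that, for a constant $d$ and uniformly over all pasts, the
next $T+d$ letters contain a marked factor of length $T$ with probability at
least $e^{-\theta T-o(T)}$. Then $E[J_n]\ge(\theta^{-1}-o(1))\ln n$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), sum $\Pr(J_n\ge T)\le\min\{1,O(ne^{-\theta T})\}$ over $T$. For (b),
fix $\beta\in(0,1)$, take $T=\lfloor(1-\beta)\theta^{-1}\ln n\rfloor$, and cut
the input into blocks of length $T+d$. Then
$\Pr(J_n<T)\le(1-n^{-1+\beta-o(1)})^{\lfloor n/(T+d)\rfloor}\to0$.\qed
\end{proof}

The difficulty lies in the lower bound. The algorithm need not follow the two
geodesics of an open word, so it may find many coalescence points inside that
word. Moreover, the entry vectors can range over an infinite set. We begin by
showing that the algorithm cannot stray far from any geodesic.

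\begin{lemma}\label{lem:bounded}
There is a constant $B$ such that $\|x\cdot w\|\le B$ whenever $|w|\ge r$. If
$\|x\|\le B$, then the total regret of any geodesic, computed from $x$, is at
most $2B$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max|\tau_{ij}|+\max|g_j(a)|$, taken over finite scores, and put
$B=2r\Lambda$. Any two states are joined by exactly $r$ transitions. So each
coordinate of $x\cdot w$ is within $r\Lambda$ of the largest coordinate of the
entry vector $r$ letters earlier. This proves the first claim.

Let $S$ be a geodesic of length $T$, and let $Z$ be a path attaining
$V_T(S_T)$. If $T>r$, change the first $r$ states of $Z$ so that it starts in
$S_1$. This costs at most $B$ in weight, so $\wt(Z)\le\wt(S)+B$. For $T\le r$
this inequality is immediate. Since $x(Z_1)\le x(S_1)+B$, the second claim
follows from (\ref{eq:regret}).\qed
\end{proof}

A vector $y$ is \emph{forcible} if there is a word $v$ with $x\cdot v=y$ for
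every entry vector $x$. If $y$ is forcible, so is every $y\cdot w$. The
following lemma shows that it suffices to find an unresolved factor covering a
constant fraction of each open word. The size of the fraction does not affect
the resulting constant.

\begin{lemma}\label{lem:extract}
Let $0<\gamma<\infty$ and $\eta\ge0$, and let $F$ be a finite set of forcible
vectors. Let $U_T$ be the set of words of length $T$ that are $\eta$-unresolved
from a member of $F$. Suppose that for each large $T$ there is $N=O(T)$ such
that the open words of length $N$ with a factor in $U_T$ have probability
$\Omega(q_N)$. Then $P(U_T)\ge e^{-\gamma T-o(T)}$ and
$E[M_n^\eta]\ge(1/\gamma-o(1))\ln n$.
\end{lemma}

\begin{proof}
The parts of an open word before and after the factor are open. Hence
\[
q_N\le O(1)\sum_{s=0}^{N-T}q_s\,P(U_T)\,q_{N-T-s}.
\]
Uniformly in $s$ we have $q_sq_{N-T-s}\le e^{-\gamma(N-T)+o(N)}$, while
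$q_N=e^{-\gamma N+o(N)}$. As $N=O(T)$, this gives the bound on $P(U_T)$.

Some $y\in F$ accounts for at least a $1/|F|$ share of $P(U_T)$. After any past,
the input continues with a fixed word forcing $y$ with probability bounded
below. Now use (\ref{eq:input}) and Lemma~\ref{lem:runs}(b).\qed
\end{proof}

Call a model \emph{finite} if, for each $x$, there are only finitely many
vectors $x\cdot w$. By Lemma~\ref{lem:bounded}, this holds whenever all finite
scores are integer multiples of one number. In particular, it holds for scores
stored with a fixed number of decimal places.

\begin{theorem}\label{thm:general}
Let the input satisfy (\ref{eq:input}).
\begin{itemize}
\item[(a)] If $0<\gamma<\infty$, then for every $\beta>0$ and all sufficiently
small $\eta>0$,
\[
\frac1\gamma\le\liminf_{n\to\infty}\frac{E[M_n^\eta]}{\ln n}
\le\limsup_{n\to\infty}\frac{E[M_n^\eta]}{\ln n}\le\frac1\gamma+\beta .
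\]
In particular, $E[M_n]\le(1/\gamma+o(1))\ln n$.
\item[(b)] If $\gamma=\infty$, then $M_n^\eta$ is bounded for small $\eta\ge0$.
If $\gamma=0$, then $M_n^\eta=\Omega(n)$ for every $\eta>0$ and every input.
\item[(c)] For a finite model,
\begin{equation}\label{eq:law}
E[M_n]=\begin{cases}
O(1)&\text{if }\gamma=\infty,\\
(1/\gamma+o(1))\ln n&\text{if }0<\gamma<\infty,\\
\Theta(n)&\text{if }\gamma=0.
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\ell$. Paths of length $\ell$ have finitely many
possible weights. Take $\eta$ so small that $\eta\ell$ is below every positive
difference of these weights. By (\ref{eq:regret}), a path of length $\ell$ with
all regrets at most $\eta$ is then a geodesic. An $\eta$-unresolved factor of
length $T$ therefore begins with $\lfloor T/\ell\rfloor$ open words of length
$\ell$. This has probability at most $(\kappa q_\ell)^{\lfloor T/\ell\rfloor}$.
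Since $-\ell^{-1}\ln(\kappa q_\ell)\to\gamma$, Lemma~\ref{lem:runs}(a) gives the
upper bound in (a). If $\gamma=\infty$, choose $\ell$ with $q_\ell=0$ to get
$M_n^\eta<\ell$.

\emph{Lower bound.} Fix $\eta>0$ and an integer $k>8B/\eta$. Enter an open word
of length $kT$ with a vector $x$ such that $\|x\|\le B$. By
Lemma~\ref{lem:bounded}, its two geodesics contain fewer than $k$ pointers of
regret above $\eta/2$. So one of its $k$ consecutive blocks of length $T$ is
$\eta/2$-unresolved. If $\gamma=0$, we apply this to the input after its first
$r$ letters, which completes (b).

If $0<\gamma<\infty$, choose a word $v$ with $|v|>r$ that is not open. Let
$\Gamma_{ij}$ be the weight of a geodesic over $v$ from $i$ to $j$. Any two
geodesics over $v$ meet, and exchanging their tails gives
$\Gamma_{ij}+\Gamma_{i'j'}\le\Gamma_{ij'}+\Gamma_{i'j}$. By symmetry equality
holds, so $\Gamma_{ij}$ is a function of $i$ plus a function of $j$. Thus $v$
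forces a vector $x^*$. This is memory loss in the sense of \cite{Mairesse}.

All vectors $x^*\cdot w$ are forcible and satisfy $\|x^*\cdot w\|\le B$. Choose
a finite set $F$ of them such that each is within $\eta/2$ of a member of $F$.
Taking $x=x^*$ above, we see that every open word of length $kT$ has a block
that is $\eta$-unresolved from a member of $F$. Lemma~\ref{lem:extract} completes
(a).

In a finite model, only finitely many regrets occur. Hence $M_n^\eta=M_n$ for
all $n$ once $\eta$ is small, and (c) follows.\qed
\end{proof}

\subsection{Reversible and two-state HMMs}

With exact real scores, positive regrets can be arbitrarily small, and the
counting argument above fails. We replace it by a comparison of a word with its
reversal. Recall that $A$ is \emph{reversible} if $\mu_iA_{ij}=\mu_jA_{ji}$ for
a positive vector $\mu$. Write $\tau_i$ for the entry vector $(\tau_{ij})_j$.

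\begin{lemma}\label{lem:reverse}
Let $A$ be reversible, and let $w$ be an open word of length $2T>r$. Then its
reversal is open. Moreover, $w$ or its reversal has a factor of length $T$ that
is unresolved from some $\tau_i$.
\end{lemma}

\begin{proof}
Reversing a word and a path changes the weight by an amount that depends only on
the two end states. So reversal maps geodesics to geodesics.

Put $N=2T$, and let $S,S'$ be disjoint geodesics over $w$. Take a geodesic $Z$
from $S_1$ to $S'_N$, and let $s$ be the last position where $Z$ meets $S$.
Replacing $Z_1\dots Z_s$ by $S_1\dots S_s$ keeps $Z$ a geodesic. After this
replacement, the first position $s'$ where $Z$ meets $S'$ satisfies $s'>s$.

From position $s$ on, $S$ and $Z$ are geodesics that start in the same state $i$
and never meet again. By (\ref{eq:regret}), $w_{s+1}\dots w_N$ is unresolved
from $\tau_i$. In the same way, reading $S'$ and $Z$ backwards from $s'$ shows
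that $w_{s'-1}\dots w_1$ is unresolved from $\tau_j$, where $j=S'_{s'}$. The two
lengths add up to $N-s+s'-1\ge2T$. So one of these words has a prefix of length
$T$, and this prefix is the required factor.\qed
\end{proof}

A word is a \emph{signature} of state $i$ if, after it is read from any entry
vector, $i$ is the unique best predecessor of every state. This is a form of
strong barrier \cite{LK2}. A signature of $i$ forces $\tau_i$. It also shows that
$\gamma>0$: over the signature followed by one more letter, all geodesics pass
through $i$ at the same position.

\begin{theorem}\label{thm:rev}
Let the input be i.i.d.\ or generated by the HMM. Then (\ref{eq:law}) holds in
each of the following cases:
\begin{itemize}
\item[(a)] $A$ is reversible and every state has a signature;
\item[(b)] $m=2$ and $A$ is positive.
\end{itemize}
In case (b), $\gamma>0$ whenever $f_1\ne f_2$.
\end{theorem}

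\begin{proof}
In both cases $A$ is reversible. A word and its reversal therefore have the same
probability up to a constant factor. (For HMM input, compare with the stationary
start.) Suppose that $0<\gamma<\infty$ and that
\begin{equation}\label{eq:force}
\tau_i\cdot a\ \text{ is forcible for every state $i$ and letter $a$.}
\end{equation}
Let $F$ consist of these vectors. Apply Lemma~\ref{lem:reverse} to words of
length $2T+2$, and drop the first letter of the factor obtained. This verifies
the hypothesis of Lemma~\ref{lem:extract} with $\eta=0$. Together with
Theorem~\ref{thm:general}, it proves (a).

For (b), we use the three types of transition matrix distinguished in
\cite{LK2}. Put
\[
W=\tau_{11}+\tau_{22}-\tau_{12}-\tau_{21},\qquad
\zeta_a=\tau_{11}-\tau_{22}+g_1(a)-g_2(a).
\]
The two pointers change when $V(1)-V(2)$ crosses $\tau_{21}-\tau_{11}$ and
$\tau_{22}-\tau_{12}$, respectively. Let $u$ be $V(1)-V(2)$ minus the midpoint of
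these thresholds. Let $[u]$ be the point of $[-|W|/2,|W|/2]$ nearest to $u$.
Reading $a$ acts by
\begin{equation}\label{eq:walk}
u\mapsto\zeta_a+\operatorname{sgn}(W)\,[u].
\end{equation}
The next entry vector is $\tau_1$ if $u\ge|W|/2$. If this inequality is strict,
state 1 is the unique best predecessor of both states. The same holds for state
2 with $-u$ in place of $u$.

Suppose $\zeta$ is not constant, which is equivalent to $f_1\ne f_2$. Let $a$
maximize it and let $b$ minimize it. If $\zeta_a>0$, then state 1 has a
signature. For $W\ge0$ it is a high power of $a$. For $W<0$ it is a high power of
$ba$, because $ba$ maps $u$ to at least
$\min\{[u]+\zeta_a-\zeta_b,\ |W|/2+\zeta_a\}$. Symmetrically, state 2 has a
signature if $\zeta_b<0$. At least one of the two conditions holds, so
$\gamma>0$. If both hold, we are in case (a).

In all remaining cases we may assume $\zeta\ge0$, after exchanging the states if
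necessary. If $W\ge0$, the model is finite, since only finitely many sums of the
$\zeta_a$ lie in a bounded interval. If $W<0$ and $\zeta$ is constant, it is
finite because $u\mapsto\zeta-u$ is an involution. In these cases
Theorem~\ref{thm:general}(c) applies. If $W<0$ and $\zeta$ is not constant, then
$\tau_1$ is forcible, and (\ref{eq:walk}) gives $\tau_2\cdot a=\tau_1$ for every
letter $a$. So (\ref{eq:force}) holds again.\qed
\end{proof}

This settles the two-state conjecture of \cite{SBV}, with a necessary proviso.
Let $W>0$. If there are letters with $\zeta_a>0>\zeta_b$ and
$\zeta_a-\zeta_b<W$, then one of them always sends $u$ into $(-W/2,W/2)$. By
Lemma~\ref{lem:runs}(b), the expected maximum memory is then $\Theta(\log n)$
under every tie rule. If instead all $\zeta_a$ are positive, $u$ leaves the
interval for good after a bounded number of steps, and the memory is bounded.

Case (a) includes the symmetric $m$-state models that were tested
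experimentally in \cite{SBV}. In these, a change of state costs $L>0$ more than
staying, and letter $i$ scores $\Delta>0$ more in state $i$ than elsewhere. The
analogue of (\ref{eq:walk}) for $V(i)-\max_{j\ne i}V(j)$ shows that a high power
of letter $i$ is a signature of $i$. If $\Delta\le2L$, the constant paths in
states 1 and 2 are geodesics over $1212\dots$, because each visit to the other
state gains at most $\Delta$ and costs $2L$. Hence $0<\gamma<\infty$.

For $m=2$ and uniform input, (\ref{eq:walk}) is a simple random walk on
$\lfloor2L/\Delta\rfloor+1$ sites. Lemma~\ref{lem:extract} and
\cite[ch.~XIV]{Feller} then give (\ref{eq:sbv}) with
$K=\lfloor2L/\Delta\rfloor+2$. The slightly smaller value
$K=\lceil2L/\Delta\rceil$ in \cite{SBV} comes from resolving ties in favour of
coalescence.

\subsection{HMMs with rare transitions}

Fix pairwise distinct emission distributions $f_1,\dots,f_m$ and numbers
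$\rho_{ij}>0$. Let $A_{ij}=\eps\rho_{ij}$ for $i\ne j$, and let
$L=\ln(1/\eps)$ be large. Then $\tau_{ij}=-L+O(1)$ for $i\ne j$, and
$\tau_{ii}=O(\eps)$. We do not assume reversibility, signatures, or finiteness.
Implied constants in this subsection depend on neither $L$ nor $T$.

Put $\xi_{ij}=g_i-g_j$. The Chernoff information \cite{Chernoff} of two states is
\[
C_{ij}=-\ln\min_{0\le s\le1}\sum_af_i(a)^sf_j(a)^{1-s}.
\]
The minimum is attained at a unique $s_{ij}=1-s_{ji}\in(0,1)$. Under the
distribution $R_{ij}=e^{C_{ij}}f_i^{s_{ij}}f_j^{1-s_{ij}}$, the variable
$\xi_{ij}$ has mean zero and some variance $\sigma_{ij}^2>0$. In terms of
relative entropy, $D(R_{ij}\|f_i)=D(R_{ij}\|f_j)=C_{ij}$. We consider two kinds
of input.
\begin{itemize}
\item[(H)] The input is generated by the HMM. Let $C=\min_{i\ne j}C_{ij}$, and
let $\sigma^2$ be the least $\sigma_{ij}^2$ among pairs with $C_{ij}=C$. Number
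the states so that the pair $1,2$ attains both minima, and put $R=R_{12}$.
\item[(I)] The input is i.i.d.\ with a fixed positive distribution $R$, and
$E_R[g_k]$ is maximized by exactly two states, 1 and 2. Put $C=0$ and
$\sigma^2=\operatorname{Var}_R(\xi_{12})$.
\end{itemize}
In both cases, let $\gamma_0=C+\pi^2\sigma^2/(8L^2)$. Our first lemma says that
no third state can keep up with a closest pair.

\begin{lemma}\label{lem:third}
In case (H), if $C_{ij}=C$ and $k\notin\{i,j\}$, then $D(R_{ij}\|f_k)>C$.
\end{lemma}

\begin{proof}
Every distribution $Q$ satisfies
\[
s_{ik}D(Q\|f_i)+(1-s_{ik})D(Q\|f_k)=C_{ik}+D(Q\|R_{ik}).
\]
Take $Q=R_{ij}$ and suppose $D(Q\|f_k)\le C$. The left side is at most
$C\le C_{ik}$, so $Q=R_{ik}$. Likewise $Q=R_{jk}$. Modulo constant functions,
$\ln Q$ then lies strictly between each two of the three distinct points
$g_i,g_j,g_k$. These points must be collinear, and a point on a line cannot
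separate all three pairs.\qed
\end{proof}

We use sine test functions, as is customary for walks confined to an interval
\cite{Feller,Mogulskii}. Let $G(y)=\omega^{-1}\sin(\omega y+\mathrm{const})$ with
$\omega=\pi/(2L+O(1))$. Then $|G'|\le1$, $G''=-\omega^2G$ and
$|G'''|\le\omega^2$. For a bounded variable $\xi$ with mean zero and variance
$v$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
E[G(y+\xi+O(\eps))]=(1-\omega^2v/2)\,G(y)+O(\omega^2).
\end{equation}
For large $L$, the constant in the error term does not depend on the phase or on
the $O(1)$ in $\omega$.

\begin{lemma}\label{lem:upper}
In both cases, $\gamma\ge\gamma_0-O(L^{-3})$.
\end{lemma}

\begin{proof}
Let $S,S'$ be disjoint geodesics over a word $w$ of length $T\ge3$. Let
$p_t,p'_t$ be the weights of their first $t$ states. Between any two positions,
either path could follow the other one at an extra cost of at most $2L+O(1)$. So
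the values $p_t-p'_t$ lie in an interval of length $2L+O(1)$. Hence, for a fixed
$H=L+O(1)$, there is an integer $y_0=O(L)$ such that
\begin{equation}\label{eq:confined}
y_t:=y_0+p_t-p'_t\in[-H,H]\qquad(1\le t\le T).
\end{equation}
For the same reason, every path $Z$ over $w$ satisfies
\begin{equation}\label{eq:near}
\wt(Z)\le\min\{p_T,p'_T\}+O(L).
\end{equation}
We treat case (H) first.

\paragraph{A weighted count of paths.}
Let $s_*=\min_{i\ne j}s_{ij}$, and fix a small constant $\theta\in(0,s_*/2]$. For
a triple $z=(i,j,k)$ with $i\ne j$, define
\[
\alpha(z)=\begin{cases}
s_{ij}-\theta&\text{if }k=i,\\
s_{ij}&\text{if }k=j,\\
s_{ij}-\theta/2&\text{otherwise.}
\end{cases}
\]
Given a path $Z$, put $z_t=(S_t,S'_t,Z_t)$ and
\[
\Phi_t=\theta\wt(Z_1\dots Z_t)+(1-\theta)p'_t+\alpha(z_t)y_t.
\]
We have $\Phi_1=O(L)$ and $\wt(Z)\le\Phi_T+O(L)$ by (\ref{eq:confined}) and
(\ref{eq:near}). Also $P(w)\le\sum_Ze^{\wt(Z)}$. Therefore
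\begin{equation}\label{eq:count}
q_T\le e^{O(L)}\sum e^{\Phi_T-\Phi_1},
\end{equation}
where the sum is over all $y_0$, $w$ and $z_1,\dots,z_T$ that satisfy
(\ref{eq:confined}).

Consider a step from $(z,y)$ to $(z',y')$ on a letter $a$, where $z=(i,j,k)$ and
$|y|,|y'|\le H$. Both $y'$ and the increment $\Delta\Phi$ are determined by
$z,y,a,z'$. Write $\alpha=\alpha(z)$ and $\alpha'=\alpha(z')$. There are three
kinds of step.

\emph{No path changes state.} Then $y'=y+\xi_{ij}(a)+O(\eps)$ and
$e^{\Delta\Phi}\le f_k(a)^\theta f_i(a)^\alpha f_j(a)^{1-\theta-\alpha}$. If
$k\in\{i,j\}$, this bound equals $e^{-C_{ij}}R_{ij}(a)$. Otherwise its sum over
$a$ is
\[
e^{-C_{ij}}E_{R_{ij}}\bigl[e^{\theta(g_k-(g_i+g_j)/2)}\bigr]\le e^{-C-c}
\]
for some $c>0$, provided $\theta$ is small. For $C_{ij}>C$ this follows by
continuity. For $C_{ij}=C$, the derivative of the expectation at $\theta=0$ is
$C-D(R_{ij}\|f_k)$, which is negative by Lemma~\ref{lem:third}.

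\emph{Only $Z$ changes state.} Then $y'=y+O(1)$ and
$\Delta\Phi=-\theta L+(\alpha'-\alpha)y+O(1)$. This is $-\theta(H-y)+O(1)$ for a
change from $i$ to $j$, and $-\theta(H+y)+O(1)$ for a change from $j$ to $i$. For
any other change it is at most $-\theta L/2+O(1)$.

\emph{$S$ or $S'$ changes state.} We use $\alpha,\alpha'\in[s_*-\theta,1-s_*]$ and
$\Delta\Phi\le(1-\theta)\Delta p'+\alpha'y'-\alpha y$. If $S$ changes and $S'$
does not, then $y'=y-L+O(1)$. So $y$ is within $O(1)$ of $[0,L]$, and
\[
\Delta\Phi\le-\alpha'(L-y)-\alpha y+O(1)\le-(s_*-\theta)L+O(1).
\]
If $S'$ changes and $S$ does not, then $y'=y+L+O(1)$. So $y$ is within $O(1)$ of
$[-L,0]$, and
\[
\Delta\Phi\le-(1-\theta)L+\alpha'(L+y)-\alpha y+O(1)\le-(s_*-\theta)L+O(1).
\]
If both change, then $y'=y+O(1)$ and
$\Delta\Phi\le-(1-\theta)L+(1-2s_*+\theta)L+O(1)$. In all three cases,
$e^{\Delta\Phi}=O(e^{-\theta L/2})$.

\paragraph{A test function.}
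For positive constants $b_0,b_1,b_2,b_3$, put $\omega=\pi/(2H+b_0+b_3)$ and
\[
G(y)=\omega^{-1}\sin(\omega(y+H+b_0)),\qquad
h(y)=G(y)-b_1-b_2e^{-\theta(H-y)/2}.
\]
The last term will pay for changes of $Z$ from $i$ to $j$, which are cheap when
$y$ is near $H$. Let $\lambda_{ij}=\omega^2\sigma_{ij}^2/2$, and let $\Xi$ bound
the steps $|\xi_{ij}+O(\eps)|$. We choose the constants in the following order.

First, by (\ref{eq:taylor}), choose $b_1$ so that for all $i\ne j$,
\[
E_{R_{ij}}[G(y+\xi_{ij}+O(\eps))-b_1]\le(1-\lambda_{ij})(G(y)-b_1)-\omega^2.
\]
Second, take $b_0=\Xi+2(b_1+2)$. If $y'=y+O(1)$ and $|y|,|y'|\le H$, then
$h(-y')\le H-y+b_0+O(1)$. Hence
\[
e^{-\theta(H-y)+O(1)}h(-y')\le c_1e^{-\theta(H-y)/2},
\]
where $c_1$ does not depend on $b_2$ or $b_3$. Third, strict convexity gives
$E_{R_{ij}}[e^{\theta(\xi_{ij}+O(\eps))/2}]\ge1+c_2$ with $c_2>0$. Choose $b_2$ so
that $c_2b_2e^{-C_{ij}}$ exceeds $c_1$ times the alphabet size, for all pairs.
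Finally, take $b_3\ge b_0$ large enough that $h\ge1$ on $[-H-\Xi,H+\Xi]$ for
large $L$. This is possible because
$G(y)\ge\frac2\pi\min\{y+H+b_0,\ H+b_3-y\}$ on that interval, and the
exponential term is $o(1)$ for $y\le0$.

Define $\hat h(z,y)$ to be $h(y)$ if $k=i$, $h(-y)$ if $k=j$, and $1$ otherwise.
Then $1\le\hat h=O(L)$. Let
\[
(\mathcal K\hat h)(z,y)=\sum_{a,z':\,|y'|\le H}e^{\Delta\Phi}\,\hat h(z',y').
\]
For $k=i$, the estimates for the three kinds of step give
\begin{align*}
\mathcal K\hat h
&\le e^{-C_{ij}}\Bigl[(1-\lambda_{ij})(G(y)-b_1)-\omega^2
-(1+c_2)b_2e^{-\theta(H-y)/2}\Bigr]\\
&\qquad+e^{-C_{ij}}c_2b_2e^{-\theta(H-y)/2}+O(Le^{-\theta L/2})\\
&\le e^{-C_{ij}}(1-\lambda_{ij})\,h(y).
\end{align*}
For $k=j$, the same computation applies to $-y$ and $\xi_{ji}$. For other $k$, we
get $\mathcal K\hat h\le e^{-C-c}+O(Le^{-\theta L/2})$. So for large $L$,
\[
\mathcal K\hat h\le e^{-C-\omega^2\sigma^2/2}\,\hat h
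\]
everywhere. Iterating this in (\ref{eq:count}) gives
$q_T\le e^{O(L)-(C+\omega^2\sigma^2/2)T}$. Since
$\omega^2/2=\pi^2/(8L^2)+O(L^{-3})$, case (H) follows.

\paragraph{Case (I).}
Here we need no hidden path. Put $z_t=(S_t,S'_t)$ and
\[
\Phi_t=\sum_{s\le t}\ln R(w_s)
+\theta\Bigl(p_t+p'_t-\sum_{s\le t}(g_1+g_2)(w_s)\Bigr).
\]
Applying (\ref{eq:near}) to the constant paths in states 1 and 2 gives
$\ln P(w)\le\Phi_T+O(L+\eps T)$. So (\ref{eq:count}) holds with an extra factor
$e^{O(\eps T)}$.

A step with a change of state has $e^{\Delta\Phi}=O(e^{-\theta L})$. A step that
stays in $(i,j)$ has $e^{\Delta\Phi}\le R(a)e^{\theta(g_i+g_j-g_1-g_2)(a)}$. This
bound equals $R(a)$ if $\{i,j\}=\{1,2\}$. Otherwise its sum over $a$ is at most
$e^{-c}$ for small $\theta$, since $E_R[g_i+g_j-g_1-g_2]<0$. Construct $h$ as
above for the variables $\pm\xi_{12}$ under $R$. Let $\hat h=h(y)$ if
$\{i,j\}=\{1,2\}$, and $\hat h=1$ otherwise. The same computation gives
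$\mathcal K\hat h\le e^{-\omega^2\sigma^2/2}\hat h$, and the claim follows.\qed
\end{proof}

For the opposite bound, we construct inputs on which states 1 and 2 stay apart
and no tie is involved.

\begin{lemma}\label{lem:lower}
In both cases there is $c_L>0$, independent of $T$, with the following property.
After any past, with probability at least $c_Le^{-(\gamma_0+O(L^{-3}))T}$, the
next $T+O(L)$ letters contain a factor of length $T$ throughout which each of
the states 1 and 2 is its own unique best predecessor.
\end{lemma}

\begin{proof}
We have $E_R[\xi_{12}]=0$ and $E_R[\xi_{ki}]<0$ for $k\ge3$ and $i\le2$. In case
(H), the latter is Lemma~\ref{lem:third}. If $m=2$, all conditions on states
$k\ge3$ below are void. For a table column $V$, put $\bar V=\max\{V(1),V(2)\}$.

\paragraph{Preparing the table.}
By perturbing the letter frequencies $R$, we find two fixed words $v^+$ and
$v^-$ with the following properties. The sum of $\xi_{12}$ is at least $1$ over
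$v^+$ and at most $-1$ over $v^-$. Every $\xi_{ki}$ with $k\ge3$ and $i\le2$ has
sum at most $-2$ over both.

After one letter, the column satisfies $\|V\|\le L+O(1)$. We then repeatedly
read $v^-$ if $V(1)\ge V(2)$, and $v^+$ otherwise. Any path that changes state
during one of these words ends with score at most $\max V-L+O(1)$. Therefore
each word takes $U=\max_{k\ge3}V(k)-\bar V$ to at most
\[
\max\{U-1,\ \max(U,0)-L+O(1)\}.
\]
After $O(L)$ words, $U\le-L+O(1)$, and this remains true. From then on, each word
takes $|V(1)-V(2)|$ to at most $\max\{|V(1)-V(2)|-1/2,\ O(1)\}$. So a word of
length $O(L)$ brings us to a column $V_0$ with
\begin{equation}\label{eq:start}
|V_0(1)-V_0(2)|=O(1),\qquad V_0(k)\le\bar V_0-L+O(1)\quad(k\ge3).
\end{equation}
By (\ref{eq:input}), the probability of this word is bounded below in terms of
$L$.

\paragraph{Keeping two paths apart.}
Let $\ell=\lceil L^2\rceil$. We may round $T$ up to a multiple of $\ell$. For a
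continuation $w$, define the walk
\[
Y_t=V_0(1)-V_0(2)+\sum_{s\le t}\bigl(\xi_{12}(w_s)+\tau_{11}-\tau_{22}\bigr).
\]
A block of $\ell$ letters is \emph{tame} if every $\xi_{ki}$ with $k\ge3$ and
$i\le2$ has sum at most $L/8$ over each interval of the block, and at most $-1$
over the whole block. Put $H'=L-b$ for a large constant $b$. Call $w$
\emph{good} if all its consecutive blocks are tame and $|Y_t|\le H'$ for all
$t\le T$.

We show by induction that on a good word, $V_t(1)-V_t(2)=Y_t$ and
$V_t(k)\le\bar V_t-L/2$ for $k\ge3$. Assume this before time $t$. For $i\le2$,
the pointer from $i$ to itself offers at least $\bar V_{t-1}-H'-O(\eps)$. Any
other pointer offers at most $\bar V_{t-1}-L+O(1)$. For large $b$, the first is
therefore the unique best one, and $V_t(1)-V_t(2)=Y_t$.

For $k\ge3$, an optimal path to $(t,k)$ either has stayed in $k$ since time
$s=0$, or last entered $k$ from a cell at some time $s<t$. Compare it with the
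constant path in the state $i\le2$ that attains $\bar V_s$. By (\ref{eq:start})
and the induction hypothesis,
\[
V_t(k)-\bar V_t\le-L+O(1)+\sum_{s<u\le t}\bigl(\xi_{ki}(w_u)+O(\eps)\bigr).
\]
Tameness and $\eps\ell=o(1)$ bound the sum by $L/4+o(1)$. This completes the
induction, so good words have the required pointers.

\paragraph{The probability of a good word.}
First let the letters be i.i.d.\ with distribution $R$. By exponential Markov
inequalities and a union bound, a block fails to be tame with probability
$O(L^4e^{-cL})$. Put
\[
\phi(y)=\omega^{-1}\cos(\omega y)+b_4,\qquad
\omega=\frac{\pi}{2(H'-2b_4)},\qquad \lambda=\frac{\omega^2\sigma^2}{2}.
\]
By (\ref{eq:taylor}), for a large constant $b_4$, one step of the walk from $y$
gives $E[\phi(Y_1)]\ge(1-\lambda)\phi(y)+\omega^2$. Also $\phi(y)\le0$ when $|y|$
is at least $H'$ and exceeds it by at most one step. Let $\phi_+$ equal
$\max\{\phi,0\}$ on $[-H',H']$ and zero elsewhere. Then
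$E[\phi_+(Y_1)]\ge(1-\lambda)\phi_+(y)$ for all $y$, with an extra $\omega^2$
when $\phi_+(y)>0$. Starting from such a $y$,
\[
E\bigl[\phi_+(Y_\ell);\ |Y_t|\le H'\text{ for all }t\le\ell\bigr]
\ge(1-\lambda)^\ell\phi_+(y)+(1-\lambda)^{\ell-1}\omega^2.
\]
The last term is $\Omega(L^{-2})$, while blocks that are not tame contribute only
$O(L^5e^{-cL})$. So, without its last term, the inequality remains true when
restricted to tame blocks. We iterate over the blocks and use $\phi_+=O(L)$ and
$\phi_+(Y_0)\ge1$. The good words thus have $R$-probability
$\Omega((1-\lambda)^T/L)$. This proves case (I).

In case (H), keep the hidden path in state 1. The probability of $w$ from state 1
is at least
\[
A_{11}^T\prod_tf_1(w_t)
=A_{11}^T\,R(w)\exp\Bigl(-CT+(1-s_{12})\sum_t\xi_{12}(w_t)\Bigr).
\]
On a good word, the sum is $O(L+\eps T)$. By the comparison of starting states
following (\ref{eq:input}), the conditional probability of a good word is at
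least $c_Le^{-(C+O(\eps))T}(1-\lambda)^T$. Finally,
$\lambda=\pi^2\sigma^2/(8L^2)+O(L^{-3})$.\qed
\end{proof}

\begin{theorem}\label{thm:rare}
In cases (H) and (I),
\[
\gamma=C+\frac{\pi^2\sigma^2}{8L^2}+O(L^{-3}).
\]
Moreover, there is a constant $c$ such that for every large $L$, every tie rule
and all $n\ge n_0(L)$, the expected maximum number of columns kept by the on-line
Viterbi algorithm lies between
\[
\frac{\ln n}{\gamma_0+cL^{-3}}\qquad\text{and}\qquad
\frac{\ln n}{\gamma_0-cL^{-3}}.
\]
\end{theorem}

\begin{proof}
Good words are open, so the proof of Lemma~\ref{lem:lower} gives
$\gamma\le\gamma_0+O(L^{-3})$. Lemma~\ref{lem:upper} gives the reverse
inequality. The upper bound on memory now follows from
Theorem~\ref{thm:general}(a). The lower bound follows from
Lemmas~\ref{lem:lower} and \ref{lem:runs}(b), since no tie rule can merge the two
constant paths.\qed
\end{proof}

The symmetric two-state model on uniform input falls under (I) with
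$\sigma=\Delta$. There $1/\gamma=8L^2/(\pi^2\Delta^2)+O(L)=2K^2/\pi^2+O(K)$, in
agreement with \cite{SBV}.

For an example of (H), take the symmetric $m$-state model in which a state emits
its own letter with probability $p$ and each other letter with probability
$q<p$. On its own output, the coefficient of $\ln n$ tends to
\[
\frac1C=\frac{1}{-\ln\bigl(1-(\sqrt p-\sqrt q)^2\bigr)}
\]
as transitions become rare. In general, the limit in case (H) depends only on the
two most similar states. This quantifies the effect observed in \cite{SBV}.

\section{Conclusion}

The leading term in the memory of the on-line Viterbi algorithm is governed by
the decay rate $\gamma$ of the probability of two disjoint geodesics. We proved
the law $E[M_n]\sim\gamma^{-1}\ln n$ for fixed-precision scores, for two-state
models, and for reversible models with signatures. For arbitrary real scores, we
proved it in the limit of vanishing tolerance. For rare transitions, $\gamma$ is
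a Chernoff information plus the confinement rate of a random walk, up to an error
$O(L^{-3})$.

Several questions remain. For general real scores with exact comparisons, we
have proved only the upper half of the law. Can $E[M_n]/\ln n$ fail to converge?
What happens when some emission probabilities are zero, as in gene finders?
Finally, what replaces $\pi^2\sigma^2/8$ when three or more states fit an i.i.d.\
input equally well?

\end{document}
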